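# Below the Gaussian Width: Shaped Thompson Sampling for Real-Valued Combinatorial Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In real-valued combinatorial pure exploration of the multi-armed bandit (R-CPE-MAB), a player samples $d$ arms in order to optimize an unknown linear objective over a possibly exponentially large action set. The best general guarantees are governed by a Gaussian width, which is what non-adaptive sampling achieves. We show that, for **every** action set, adaptive sampling replaces the Gaussian width by the Rademacher width. Our algorithm, ShapeTS-Explore, is a Thompson-type method that optimizes the shape of a bounded perturbation. It needs only a linear optimization oracle. On each instance, each of its stages competes, up to a universal constant, with an ideal player who knows the best allocation and whose error on an arm pulled $n$ times is exactly $\pm1/\sqrt n$. We also prove lower bounds which determine the minimax sample complexity up to constant factors for optimal transport with arbitrary marginals, for knapsack and column-sparse production planning problems, and for intersections of a bounded number of matroids.

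## 1 Introduction

Pure exploration asks how many noisy observations are needed to make a good decision. In its combinatorial version (CPE-MAB; Chen et al. 2014), the player pulls one of $d$ arms per round and aims to solve

$$\text{maximize }\langle\pi,\mu\rangle\quad\text{subject to }\pi\in\mathcal A,$$

where $\mu$ is the unknown mean vector and $\mathcal A\subseteq\{0,1\}^d$. R-CPE-MAB allows any finite $\mathcal A\subset\mathbb R^d$, and so includes optimal transport, knapsack and production planning. Building on Wang and Zhu (2022), Nakamura and Sugiyama (2023) gave a Thompson sampling algorithm that accesses $\mathcal A$ only through an optimization oracle. Their bound pays for a union bound over $\mathcal A$, and they asked whether this cost can be removed.

Some such cost is unavoidable in the worst case (Chen et al. 2017), so the underlying question is how large it must be for a given action set. Katz-Samuels et al. (2020) replaced $\log|\mathcal A|$ by a Gaussian width. Maiti, Xu, and Jamieson (2026) proved that this width is the minimax cost of fixed designs in linear bandits.

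The Gaussian width is not the right answer for adaptive algorithms. To find an $\varepsilon$-best arm it charges $d\log d/\varepsilon^2$ pulls, while Median Elimination needs $d/\varepsilon^2$ (Even-Dar, Mannor, and Mansour 2002). Similar savings are known for top-$m$ selection and matroids (Zhou, Chen, and Li 2014; Chen, Gupta, and Li 2016), through algorithms designed for those structures.

We show that there is one such saving for all action sets, and that it can be obtained efficiently.

* **An instance-wise guarantee** (Theorem 3). ShapeTS-Explore behaves as if its estimation errors were bounded random signs and the best allocation were known.
* **A minimax guarantee** (Theorem 4). The leading term of the sample complexity is $(\beta+\rho\log(1/\delta))/\varepsilon^2$. Here $\beta$ is the squared Rademacher width of $\mathcal A$ under the best allocation, and $\rho$ is the usual variance term.
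* **Matching lower bounds** (Theorems 1 and 2). This rate is optimal up to constants for transport, for column-sparse packing problems and for matroid intersections. In these cases we give $\beta$, up to constants, as the value of an explicit concave program.

## 2 Problem Formulation

Each pull of arm $s\in[d]$ returns an independent reward with mean $\mu_s$. The action set $\mathcal A\subset\mathbb R^d$ is finite and has at least two elements. Let

$$h(v)=\max_{\pi\in\mathcal A}\langle\pi,v\rangle,\qquad \Delta(\pi)=h(\mu)-\langle\pi,\mu\rangle,$$

and let $\pi^*$ be an optimal action. We call $\Delta(\pi)$ the *gap* of $\pi$, also when $\pi\in\operatorname{conv}\mathcal A$. Let $T^*(\varepsilon,\delta)$ be the smallest budget with which some algorithm returns, on every instance, an action of gap at most $\varepsilon$ with probability at least $1-\delta$.

An *allocation* is a positive probability vector $\lambda\in\mathbb R^d$. Products, quotients and roots of vectors are taken coordinatewise. The vector $\sigma$ is uniform on $\{-1,1\}^d$. The letters $c,C$ denote positive universal constants, which may change from line to line.

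### Technical Assumptions

Rewards lie in $[-1,1]$. The player has an offline oracle that returns $\mathrm{Oracle}(v)\in\arg\max_{\pi\in\mathcal A}\langle\pi,v\rangle$. The quantity $D=\max_{\pi,\pi'\in\mathcal A}\|\pi-\pi'\|_\infty$ can be computed with $2d$ oracle calls.

## 3 Lower Bounds for R-CPE-MAB

We first define the hardness measures. With infima taken over allocations, let

$$\beta=\inf_\lambda\Big(\mathbb E\,h(\sigma/\sqrt\lambda)\Big)^2,\qquad
\rho(\lambda)=\max_{\pi,\pi'\in\mathcal A}\sum_s\frac{(\pi_s-\pi'_s)^2}{\lambda_s},\qquad \rho=\inf_\lambda\rho(\lambda).$$

The squared Gaussian width $\gamma$ is defined like $\beta$, with a standard Gaussian vector in place of $\sigma$.

We repeatedly use the contraction principle. If $\xi_1,\dots,\xi_d$ are independent and centered with $|\xi_s|\le a_s$, then convexity in each coordinate gives

$$\mathbb E\,h(v+\xi)\le\mathbb E\,h(v+a\sigma).\tag{1}$$

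Jensen's inequality, (1) and the Gaussian maximal inequality give

$$\beta\le2\gamma\le4\rho\log|\mathcal A|,\qquad \gamma\le2\beta\log(2d),\qquad D/2\le\sqrt\beta\le Dd^{3/2}.\tag{2}$$

### A Lower Bound for Every Action Set

The first bound follows from the standard change of measure (Chen et al. 2017; Fiez et al. 2019).

**Theorem 1.** *If $\delta<1/4$ and $\varepsilon^2\le\rho/(72d)$, then*

$$T^*(\varepsilon,\delta)\ge\frac{\rho}{48\varepsilon^2}\log\frac1{4\delta}.$$

### Explicit Lower Bounds for Packing and Transport Problems

We consider three families. In each, we assume that no coordinate vanishes on all actions.

* **(P) Packing.** $\mathcal A$ consists of the vertices, or of the integer points, of a polytope $\{\pi\ge0:M\pi\le\mathbf 1\}$. The matrix $M$ is nonnegative and has at most $k$ nonzero entries per column. Knapsack and matching have $k\le2$. In production planning, $k$ bounds the number of materials in one product.
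* **(M) Matroids.** $\mathcal A$ consists of the indicator vectors of the common independent sets of $k$ matroids.
* **(T) Transport.** $\mathcal A$ consists of the vertices of the set of couplings of two positive probability vectors $p,q$. Each vector has length at least two, and its first entry is its largest. Here we set $k=1$.

Let $I=[d]$ for (P) and (M), and let $I=\{(i,j):i,j\ge2\}$ for (T). Define

$$Q=\max_{x\in\operatorname{conv}\mathcal A}\Big(\sum_{s\in I}x_s^{2/3}\Big)^3.$$

**Theorem 2.** *For each of these action sets, $\beta\le64Q$. Moreover, let $T\ge d$. Every algorithm making at most $T$ pulls has an instance on which its output has gap greater than $(c/k)\sqrt{Q/T}$ with probability at least $c/k$.*

## 4 ShapeTS-Explore Algorithm

### Outline of the ShapeTS-Explore Algorithm

Like Thompson sampling, the algorithm perturbs an estimate $S$ of $\mu$ and calls the oracle. Its perturbation is bounded and has two shape parameters per arm. Let $U_1,\dots,U_d$ be independent and uniform on $[-1,1]$, and put

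$$\psi_{s,+}=\max(U_s,0)-\tfrac14,\qquad\psi_{s,-}=\min(U_s,0)+\tfrac14,\qquad Z_s(\alpha)=\alpha_{s,+}\psi_{s,+}+\alpha_{s,-}\psi_{s,-}.$$

Thus $Z_s(\alpha)$ is centered, and it is an equal mixture of uniform laws on two adjacent intervals of lengths $\alpha_{s,-}$ and $\alpha_{s,+}$. We write $j$ for an index $(s,\pm)$. Given a *price* $\kappa>0$, the shape $\alpha\in(0,\infty)^{2d}$ is chosen to minimize the convex function

$$\Psi_\kappa(S,\alpha)=\mathbb E\,h\big(S+Z(\alpha)\big)+\kappa\sum_j\big(\alpha_j^{-2}+2\alpha_j\big).$$

> **Procedure Stage$(S,\kappa,\nu)$**, where $\nu\in[0,\infty)^d$.
>
> Set $P\leftarrow1$. While $P<4$:
>
> 1. Compute $\alpha=\arg\min\Psi_\kappa(S,\cdot)$.
> 2. Set $c_s=8(\alpha_{s,+}^{-2}+\alpha_{s,-}^{-2})+\nu_s$ and $W=\sum_sc_s$.
> 3. Record the pair $(S,\alpha)$ with weight $w=P/W$.
> 4. Pull an arm $s$ drawn with probability $c_s/W$, and observe $X$.
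> 5. Update $S\leftarrow(S+Xe_s/c_s)/(1+1/W)$ and $P\leftarrow P+w$.
>
> **Recommendation.** Draw a recorded pair $(S',\alpha')$ with probability proportional to its weight. Output $\mathrm{Oracle}(S'+Z(\alpha'))$, using a fresh $U$.

> **Algorithm 1: ShapeTS-Explore.** Start from $S=0$. For $i=0,1,\dots$, run Stage$(S,\kappa_i,0)$ with $\kappa_i=2^{-i}\kappa_0$, carrying $S$ over to the next stage.

#### Arm Selection Strategy

An arm is pulled often when its perturbation is narrow, that is, when an error in that coordinate would be costly.

The second shape parameter is essential. When an observation moves $S_s$, we can follow it by moving the point where the two intervals meet, leaving both outer endpoints fixed. A bounded perturbation can therefore absorb the observation at a second-order cost. As an interval shortens, its arm is pulled more often and its updates become smaller. The analysis shows that every pull has second-order cost $O(\kappa)$, whatever the action set.

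Several ingredients come from earlier work. We use a randomly perturbed maximum as a potential, following Rakhlin, Shamir, and Sridharan (2012a) and Abernethy et al. (2014). Sampling according to curvature and the self-bounding argument follow the Tsallis-entropy algorithms for ordinary bandits (Audibert and Bubeck 2009; Zimmert and Seldin 2021), especially Rouyer and Seldin (2020). The new ingredient is the optimized shape together with its fixed-endpoint update.

### Sample Complexity Upper Bounds of the ShapeTS-Explore Algorithm

Our instance-wise benchmark is

$$r_\mu(\kappa)=\inf_{n\in[1,\infty)^d}\left\{\mathbb E\max_{\pi\in\mathcal A}\Big[\sum_s\frac{(\pi_s-\pi^*_s)\sigma_s}{\sqrt{n_s}}-\Delta(\pi)\Big]+\kappa\sum_sn_s\right\}.$$

The expectation equals $\mathbb E\,h(\mu+\sigma/\sqrt n)-h(\mu)$. It is an offset Rademacher complexity in the spirit of Liang, Rakhlin, and Sridharan (2015). It measures the overfitting of a player whose errors are exactly $\pm1/\sqrt{n_s}$. That player chooses $n$ with knowledge of $\mu$ and pays $\kappa$ per pull.

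Write $r_0$ for the benchmark at $\mu=0$. Subadditivity of $h$, together with (1) and the choice $n_s=m\lambda_s+1$, gives

$$\kappa d\le r_\mu(\kappa)\le r_0(\kappa)\le\inf_{m>0}\Big\{\sqrt{\beta/m}+\kappa(m+d)\Big\}\le2(\beta\kappa)^{1/3}+\kappa d.\tag{3}$$

**Theorem 3.** *Let $\kappa_0\ge\sqrt\beta\,d^{-3/2}$; for example, $\kappa_0=D$. For every $\mathcal A$, every instance and every stage $i$, the recommendation $\hat\pi_i$ and the number $T_i$ of pulls in that stage satisfy*

$$\mathbb E\big[\Delta(\hat\pi_i)+\kappa_iT_i\big]\le C\,r_\mu(\kappa_i).$$

*In addition, $T_i\le128\,r_0(\kappa_i)/\kappa_i$ always.*

A single stage, followed by a comparison of a few of its recommendations, gives a high-probability guarantee.

**Theorem 4.** *Let $\ell=\log(3/\delta)$. Given an allocation $\lambda$ and a number*

$$n\ge\frac{\beta+\rho(\lambda)\,\ell}{\varepsilon^2}+d\ell,$$

*one can find an action of gap at most $C\varepsilon$, with probability at least $1-\delta$, using at most $Cn$ pulls. In particular, for every action set,*

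$$T^*(\varepsilon,\delta)\le C\left(\frac{\beta+\rho\,\ell}{\varepsilon^2}+d\ell\right).$$

**Proposition 5.** *Theorem 3, up to a stage $K$ fixed in advance, can be achieved with $\mathrm{poly}(d,K,D/\kappa_K)$ oracle calls and arithmetic operations. Theorem 4, given $\lambda$ and $n$, can be achieved with $\mathrm{poly}(n)$ of them.*

For exact identification, suppose that $\pi^*$ is unique. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps, and let

$$\mathcal Y=\{0\}\cup\{(\pi-\pi^*)/\Delta(\pi):\pi\ne\pi^*\}.$$

Let $\beta_*$ be the quantity $\beta$ computed for $\mathcal Y$, and let $\rho_*=\inf_\lambda\max_{y\in\mathcal Y}\sum_sy_s^2/\lambda_s$.

**Corollary 6.** *Let $\Gamma=2\Delta_{\max}/\Delta_{\min}$, and suppose that $1\le\kappa_0d^{3/2}/\sqrt\beta\le2$. There is a stage, completed after*

$$O\big((\beta_*+\rho_*\log\Gamma+d)\log\Gamma\big)$$

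*expected pulls, from which onward each recommendation equals $\pi^*$ with probability at least $0.9$.*

#### Comparison to the Lower Bounds

**Corollary 7.** *For every action set of type (P), (M) or (T), every $\delta\le c/k$ and every $\varepsilon\le c\sqrt{\rho/d}$,*

$$c\,\frac{Q/k^2+\rho\log(1/\delta)}{\varepsilon^2}\le T^*(\varepsilon,\delta)\le C\,\frac{Q+\rho\log(1/\delta)}{\varepsilon^2}.$$

*Proof.* In this range, Theorem 1 gives $T^*\ge d$, so Theorem 2 applies with $T=T^*$. The upper bound is Theorem 4, since $\beta\le64Q$ and $d\le\rho/\varepsilon^2$. ∎

Thus the minimax complexity of optimal transport is determined up to universal constants for every pair of marginals. For uniform marginals on $m$ points it is $\Theta((m^2+m\log(1/\delta))/\varepsilon^2)$, while $\gamma=\Theta(m^2\log m)$.

#### Comparison with Existing Works in the Ordinary CPE-MAB

Suppose that all actions are nonnegative and have total mass at most $m$. The uniform allocation gives $\beta\le m^2d$. At constant confidence, $O(d/\varepsilon^2)$ pulls therefore find an action of gap at most $m\varepsilon$, for $\varepsilon\le1$. This was known for single arms, top-$m$ selection and matroids. Theorem 4 gives it for every such family.

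Localization also recovers sharp logarithms. In top-$m$ selection with means in $\{0,\Delta\}$ and exactly $m$ good arms, the choice $n_s=4/\Delta^2$ makes the expectation in $r_\mu$ vanish. Every stage then costs $O(d/\Delta^2)$ expected pulls. With $\kappa_0$ as in Corollary 6, the stages with $\kappa_i\ge m\Delta^3/d$ cost $O(d/\Delta^2)$ in total, by (3). Another $O(\log(m/\delta))$ stages reduce the error probability to $\delta$. This is the rate of the specialized algorithm of Kalyanakrishnan and Stone (2010).

#### Comparison with Existing Works in the Transductive Bandits Literature

The instance complexity $\gamma_*$ of Katz-Samuels et al. (2020) satisfies $\beta_*=O(\gamma_*+\rho_*)$. Their algorithm Peace also certifies exact optimality, which Corollary 6 does not do. Maiti, Xu, and Jamieson (2026) extend Median Elimination to linear bandits with a bound in terms of the number of actions. Our bounds depend on the geometry instead.

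The results extend to general probing vectors $x_1,\dots,x_m$ with rewards in $[-1,1]$. For a design $V=\sum_j\lambda_jx_jx_j^\top\succ0$, replace each action $\pi$ by $(\lambda_jx_j^\top V^{-1}\pi)_{j\le m}$. This preserves expected rewards and oracle access. The resulting $\beta$ is at most twice the squared Gaussian width of the design.

Bednorz and Latała (2014) showed that a Rademacher width is, up to constants, the cost of the best decomposition of a set into a Gaussian part and an $\ell_1$ part. Our algorithm competes with every such decomposition without computing one. We do not use their theorem.

## 5 Conclusion

For every action set, an oracle-efficient adaptive algorithm attains the Rademacher width and its localized version. This gives the optimal minimax rates for transport, sparse packing and matroid intersection problems.

By (2), the general gain over the Gaussian width is at most logarithmic in $d$. Also, $\beta$ is not optimal for every action set. For long disjoint paths, treating each path as one arm saves a further logarithm, and Maiti, Xu, and Jamieson (2026) exhibit polynomial gains for a special linear bandit. We have not optimized the constants or the number of oracle calls.

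## A Proof of Theorem 1

Both lower bounds use rewards in $\{-1,1\}$. If two such laws have means $m,m'\in[-\frac12,\frac12]$, their KL divergence is at most their $\chi^2$ divergence, and hence at most $\frac43(m-m')^2$.

Fix an algorithm that meets the $(\varepsilon,\delta)$ requirement with budget $T$. Let $t_s$ be its expected number of pulls of arm $s$ when all means are zero. Choose an allocation with $\lambda_s\ge1/(2d)$ and $t_s\le2T\lambda_s$. Let $v=\pi-\pi'$ attain $\rho(\lambda)$, and set

$$\mu_s=\frac{3\varepsilon v_s}{\lambda_s\rho(\lambda)}.$$

Then $|\mu_s|\le3\varepsilon\sqrt{2d/\rho}\le\frac12$ and $\langle v,\mu\rangle=3\varepsilon$. Consequently, no action has gap at most $\varepsilon$ under both $\mu$ and $-\mu$.

For one of these two instances, the event that the output is correct has probability at most $\frac12$ under zero means. Under that instance it has probability at least $1-\delta$. Data processing and the chain rule give

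$$\tfrac12\log\tfrac1{4\delta}\le\tfrac43\sum_st_s\mu_s^2\le\frac{24T\varepsilon^2}{\rho}.\qquad∎$$

## B Proof of Theorem 2

Let $x$ attain the maximum defining $Q$, and put $V=Q^{1/3}$. Since $t^{2/3}$ has infinite slope at zero, $x_s>0$ for all $s\in I$. First-order optimality gives

$$\sum_{s\in I}\pi_sx_s^{-1/3}\le V\qquad\text{for all }\pi\in\mathcal A.\tag{4}$$

**Step (1): The bound on $\beta$.** For (P) and (M), take $\lambda_s=x_s^{2/3}/V$. By (4), $h(\sigma/\sqrt\lambda)\le V^{3/2}$, so $\beta\le Q$. This argument applies to any nonnegative action set.

For (T), note that translations and sign changes of coordinates leave $\beta$ unchanged. Up to these operations, a coupling consists of its submatrix on $I$, the row sums of that submatrix, its column sums and its total. By subadditivity of $t^{2/3}$, each of these four groups has a sum of $2/3$-powers at most $V$. The preceding argument gives $\beta\le(4V)^3$.

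**Step (2): Planting.** Let $u_s=\max_\pi\pi_s$ for (P) and (M), and $u_{ij}=\min(p_i,q_j)$ for (T). Set $\tau=1/(4k)$ for (P) and (M), and $\tau=1/54$ for (T). For $s\in I$, let $B_s$ be independent Bernoulli variables with means $f_s=\tau x_s/u_s\le\frac14$. Call $s$ *active* if $B_s=1$. We construct a random point $\pi^B\in\operatorname{conv}\mathcal A$ such that

$$\mathbb E\big[\pi^B_s(B_s-f_s)\big]\ge\tau x_s/6\qquad\text{for all }s\in I.\tag{5}$$

*Case (P).* We use an alteration argument in the style of Bansal et al. (2012). An active coordinate $s$ puts load $M_{js}u_s\le1$ on constraint $j$. Keep $s$ if, in every constraint containing it, the other active coordinates have total load at most $\frac12$. Set $\pi^B_s=u_s$ for kept coordinates, and $\pi^B_s=0$ otherwise.

This point is feasible. A constraint with at most one kept coordinate is satisfied. If a constraint contains two kept coordinates $s$ and $s'$, then the test for $s$ bounds the load of all other coordinates by $\frac12$, and the test for $s'$ bounds the load of $s$ by $\frac12$.

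Each constraint has expected load at most $\tau$. By Markov's inequality, an active coordinate is kept with probability at least $1-2k\tau=\frac12$. The left side of (5) is therefore at least $u_sf_s(1-f_s)/2\ge3\tau x_s/8$.

*Case (M).* We use the following result of Chekuri, Vondrák, and Zenklusen (2014). Suppose that elements are active independently, with a probability vector in $\tau$ times a matroid polytope. Then one can select an independent subset of the active elements that retains each element, given that it is active, with probability at least $1-\tau$.

Intersect the selections for the $k$ matroids. An active element is retained with probability at least $\frac34$, and (5) follows as in Case (P).

*Case (T).* Apply the rule of Case (P) to the row and column capacities. It gives a partial plan $\pi^+$ in which each active entry is kept with probability at least $1-4\tau$. Complete $\pi^+$ to a coupling $\pi^B$ by adding the product of the residual marginals divided by the residual mass. If that mass is zero, add nothing.

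The mass of $\pi^+$ exceeds $\frac14$ with probability at most $4\tau$. When it does not, the completion adds at most $\frac43p_iq_j\le\frac23u_{ij}$ at $(i,j)\in I$, because $p_i,q_j\le\frac12$. The completion never adds more than $u_{ij}$. Hence, for $s\in I$,

$$\mathbb E[\pi^B_s]\le(\tau+\tfrac23+4\tau)u_s,\qquad\mathbb E[\pi_s^BB_s]\ge(1-4\tau)u_sf_s.$$

Since $\frac13-9\tau=\frac16$, this proves (5).

**Step (3): The loss of the learner.** Let $I'=\{s\in I:x_s^{2/3}\ge V/(2d)\}$, so that $\sum_{s\in I'}x_s^{2/3}\ge V/2$. For $s\in I'$, put

$$a=\frac1{48}\sqrt{\frac VT},\qquad a_s=ax_s^{-1/3},\qquad\mu_s=a_s(B_s-f_s).$$

All other means are zero. Since $T\ge d$, we have $a_s\le\frac12$. By (5), $\mathbb E\,h(\mu)\ge a\tau V/12$.

Let $t_s$ be the expected number of pulls of arm $s$ under this prior. Its expectation given $B_s=0$ is at most $2t_s$. By the chain rule, convexity of KL divergence and Pinsker's inequality, the laws of the output given $B_s=0$ and given $B_s=1$ are within total variation distance $2a_s\sqrt{t_s}$. The output satisfies $0\le\hat\pi_s\le u_s$, so

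$$\mathbb E\langle\hat\pi,\mu\rangle\le\sum_{s\in I'}a_sf_su_s\cdot2a_s\sqrt{t_s}=2\tau a^2\sum_{s\in I'}x_s^{1/3}\sqrt{t_s}\le2\tau a^2\sqrt{VT}=\frac{a\tau V}{24}.$$

The expected gap is therefore at least $a\tau V/24$. By (4), no gap exceeds $2aV$. It follows that, with probability at least $\tau/96$, the gap exceeds

$$\frac{a\tau V}{48}=\frac{\tau}{48^2}\sqrt{\frac QT}.$$

This holds on average over the prior, and hence on some instance. ∎

## C Proof of Theorem 3

Translating $\mathcal A$ adds a function of $S$ alone to $\Psi_\kappa$, so it does not change the shapes or the pulls. We may thus assume that $\pi^*=0$. Then $h\ge0$ and $\Delta(z)=-\langle z,\mu\rangle$. Put

$$\Phi_\kappa(S)=\min_\alpha\Psi_\kappa(S,\alpha)\ge0,\qquad N(\alpha)=\sum_j\alpha_j^{-2}.$$

The minimizer exists and is unique, because $\Psi_\kappa(S,\cdot)$ is strictly convex and diverges at the boundary and at infinity.

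To allow approximate computation later, we analyze any weights that are chosen before the pull and satisfy

$$4(\alpha_{s,+}^{-2}+\alpha_{s,-}^{-2})\le c_s-\nu_s\le16(\alpha_{s,+}^{-2}+\alpha_{s,-}^{-2}).\tag{6}$$

### Useful Lemmas

Fix $S$ and its minimizer $\alpha$. Define

$$\theta=S+Z(\alpha),\qquad z=\mathbb E\,\mathrm{Oracle}(\theta),\qquad g_{s,\pm}=\mathbb E[\mathrm{Oracle}(\theta)_s\,\psi_{s,\pm}].$$

The function $h$ is Lipschitz, its gradient is the oracle output almost everywhere, and $\theta$ has a density. We may therefore differentiate under the expectation. Optimality of $\alpha$ gives

$$g_j=2\kappa(\alpha_j^{-3}-1).\tag{7}$$

Given the other coordinates of $U$, both $\mathrm{Oracle}(\theta)_s$ and the centered variable $\psi_{s,\pm}$ are nondecreasing in $U_s$. Hence $0\le g_j\le D$, and

$$(1+D/\kappa)^{-1/3}\le\alpha_j\le1.\tag{8}$$

In particular, $W\ge4N(\alpha)\ge8$.

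The first lemma says that the algorithm demands many samples only if the benchmark is large or its current recommendation is poor.

**Lemma 8.** *For every $L\ge1$,*

$$3L\kappa N(\alpha)\le\Delta(z)+6L^3r_\mu(\kappa).$$

*Moreover, $\kappa N(\alpha)\le2r_0(\kappa)$ and $\Phi_\kappa(0)\le6r_0(\kappa)$.*

*Proof.* Fix $n\in[1,\infty)^d$ and set $\alpha'_{s,\pm}=n_s^{-1/2}$, so that $Z(\alpha')=U/\sqrt n$. Use the same $U$ for $\theta$ and for $Z(\alpha')$. Since $\mathrm{Oracle}(\theta)\in\mathcal A$, inequality (1) gives

$$\mathbb E\,h(\mu+\sigma/\sqrt n)\ge\mathbb E\,h(\mu+Z(\alpha'))\ge\langle z,\mu\rangle+\sum_j\alpha'_jg_j.$$

The arithmetic–geometric mean inequality gives $2\alpha_j'\alpha_j^{-3}+L^3(\alpha'_j)^{-2}\ge3L\alpha_j^{-2}$. Combining this with (7), we obtain

$$3L\kappa N(\alpha)\le\Delta(z)+\big[\mathbb E\,h(\mu+\sigma/\sqrt n)-h(\mu)\big]+\kappa\sum_j\big(2\alpha'_j+L^3(\alpha'_j)^{-2}\big).$$

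The bracket is nonnegative, and the last sum is at most $6L^3\sum_sn_s$. Taking the infimum over $n$ proves the first claim. The same argument with $0$ in place of $\mu$ and $L=1$ proves the second. The third follows from $\Phi_\kappa(0)\le\Psi_\kappa(0,\alpha')$ and (1). ∎

The next lemma bounds the cost of moving the meeting point of the two intervals.

**Lemma 9.** *Let $\phi:[-1,1]\to\mathbb R$ be continuous and piecewise linear, with all slopes at least $\omega>0$. Let $|v|\le\omega/2$, let $U$ be uniform on $[-1,1]$, and let $f$ be convex with finitely many linear pieces. Then*

$$\mathbb Ef\big(\phi(U)+v(1-|U|)\big)\le\mathbb Ef(\phi(U))+v\,\mathbb E\big[f'(\phi(U))(1-|U|)\big]+\frac{16v^2}{\omega}\,\mathbb E\big[f'(\phi(U))\,U\big].$$

*Proof.* The inequality is linear in $f$, and it is an equality for affine $f$. The maps $\phi(u)$ and $\phi(u)+v(1-|u|)$ are increasing and have the same range. It therefore suffices to treat $f(y)=\max(y-\phi(u_0),0)$ with $|u_0|<1$. Put $b=1-|u_0|$.

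The first-order Taylor remainder of $f$ vanishes unless $\phi(u_0)$ lies between $\phi(U)$ and $\phi(U)+v(1-|U|)$. On that event, the remainder is at most $|v|(1-|U|)$, and

$$\omega|U-u_0|\le|v|(1-|U|)\le|v|b+\tfrac\omega2|U-u_0|.$$

Thus $|U-u_0|\le2|v|b/\omega\le b$. The event has probability at most $2|v|b/\omega$, and on it the remainder is at most $2|v|b$. The expected remainder is consequently at most $4v^2b^2/\omega$.

Finally, $\mathbb E[f'(\phi(U))U]=(1-u_0^2)/4\ge b^2/4$. ∎

**Lemma 10.** *Suppose that arm $s$ is pulled with reward $X$, and let $S_{\rm new}$ be the updated estimate. Then*

$$(1+1/W)\,\Phi_\kappa(S_{\rm new})\le\Phi_\kappa(S)+z_sX/c_s+44\kappa.$$

*Proof.* Put $\omega=\min(\alpha_{s,+},\alpha_{s,-})$ and $v=2X/c_s$. By (6) and (8), $|v|\le\omega^2/2\le\omega/2$. Define

$$\tilde S=S+\tfrac v2e_s,\qquad\tilde\alpha_{s,-}=\alpha_{s,-}+v,\qquad\tilde\alpha_{s,+}=\alpha_{s,+}-v,$$

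and leave the other shape parameters unchanged. The perturbed vector changes only in coordinate $s$, by

$$v\big(\tfrac12+\psi_{s,-}-\psi_{s,+}\big)=v(1-|U_s|).$$

Apply Lemma 9 conditionally on the other coordinates of $U$. Since $U_s=\psi_{s,+}+\psi_{s,-}$, the expectation in $\Psi_\kappa$ increases by at most

$$\tfrac v2z_s+v(g_{s,-}-g_{s,+})+\frac{16v^2}\omega(g_{s,-}+g_{s,+}).$$

By (7), the last term is at most $64\kappa v^2/\omega^4$.

The linear part of the penalty is unchanged. Both shape parameters remain at least $\omega/2$ along the move. By Taylor's theorem and (7), the rest of the penalty increases by at most

$$v(g_{s,+}-g_{s,-})+96\kappa v^2/\omega^4.$$

The two terms involving $g_{s,+}-g_{s,-}$ cancel. Since $v^2\le\omega^4/4$,

$$\Psi_\kappa(\tilde S,\tilde\alpha)\le\Phi_\kappa(S)+z_sX/c_s+40\kappa.$$

Now let $\eta=1+1/W$, so that $S_{\rm new}=\tilde S/\eta$. Homogeneity of $h$ gives

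$$\eta\,\Phi_\kappa(S_{\rm new})\le\eta\,\Psi_\kappa(\tilde S/\eta,\tilde\alpha/\eta)=\Psi_\kappa(\tilde S,\tilde\alpha)+\kappa(\eta^3-1)N(\tilde\alpha).$$

The last term is at most $4\kappa$, because $\eta^3-1\le4/W$ and $N(\tilde\alpha)\le4N(\alpha)\le W$. ∎

### Obtaining Theorem 3

Index the rounds of one stage by $t$. We have $P_{t+1}=P_t(1+1/W_t)=P_t+w_t$, with $1\le P_t<4$ and $W_t\ge8$. Hence

$$3\le\sum_tw_t\le4,\qquad\text{number of pulls}\le\sum_tP_t=\sum_tw_tW_t.\tag{9}$$

Let $Y_t=P_tz_{t,s_t}X_t/c_{t,s_t}$. Its conditional expectation before the pull is $-w_t\Delta(z_t)$. Multiplying Lemma 10 by $P_t$ and summing over the stage gives

$$4\Phi_\kappa(S_{\rm end})\le\Phi_\kappa(S_{\rm start})+\sum_tY_t+44\kappa\sum_tw_tW_t.\tag{10}$$

Inequalities (9) and (10) hold for every $\nu$.

Now take $\nu=0$. Then $W_t\le16N(\alpha_t)\le32r_0(\kappa)/\kappa$, and (9) gives the deterministic bound on $T_i$. Lemma 8 with $L=500$ gives

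$$44\kappa W_t\le\tfrac12\Delta(z_t)+C_1r_\mu(\kappa),\qquad C_1=3\cdot500^3.\tag{11}$$

Write $r^{(i)}=r_\mu(\kappa_i)$. Let $G_i$ be the expected value of $\Phi_{\kappa_i}(S)$ at the start of stage $i$, and let $R_i=\mathbb E\sum_tw_t\Delta(z_t)$ over that stage. Stage lengths are bounded, so optional stopping applies to (10). Since $\Phi_\kappa$ is nondecreasing in $\kappa$, inequalities (9)–(11) give

$$4G_{i+1}+\tfrac12R_i\le G_i+4C_1r^{(i)}.\tag{12}$$

We claim that $G_i\le4C_1r^{(i)}$ for all $i$. For $i=0$, Lemma 8, (3) and the condition on $\kappa_0$ give

$$G_0\le6r_0(\kappa_0)\le18\kappa_0d\le18r^{(0)}.$$

The definition of the benchmark gives $r^{(i)}\le2r^{(i+1)}$. If the claim holds for $i$, then (12) yields $G_{i+1}\le2C_1r^{(i)}\le4C_1r^{(i+1)}$. This proves the claim.

Inequality (12) now gives $R_i\le16C_1r^{(i)}$. By (9) and (11),

$$\mathbb E\,\Delta(\hat\pi_i)\le R_i/3,\qquad44\kappa_i\,\mathbb ET_i\le R_i/2+4C_1r^{(i)}.\qquad∎$$

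## D Proof of Theorem 4

We again assume that $\pi^*=0$. Run Stage$(0,\kappa,\nu)$ with $\kappa=\varepsilon/n$ and $\nu_s=n\lambda_s+\ell$.

By (3), $r_0(\kappa)\le3\varepsilon$. Lemma 8 gives $\Phi_\kappa(0)\le18\varepsilon$ and $N(\alpha_t)\le6n$, so $W_t\le98n$. By (9), the stage makes at most $400n$ pulls. By (10), we always have $-\sum_tY_t\le C\varepsilon$.

Convexity gives $\sum_sz_{t,s}^2/\lambda_s\le\rho(\lambda)\le n\varepsilon^2/\ell$. Also, $c_{t,s}\ge n\lambda_s$ and $c_{t,s}\ge\sqrt{n\lambda_s\ell}$. Writing $\mathbb E_t$ for the conditional expectation before the pull, we obtain

$$\sum_t\mathbb E_tY_t^2\le\sum_tP_tw_t\sum_s\frac{z_{t,s}^2}{c_{t,s}}\le\frac{16\varepsilon^2}\ell,\qquad|Y_t|\le\frac{4\varepsilon}\ell.$$

We use Freedman's (1975) inequality. A martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $\sqrt{2v\ell}+b\ell$ with probability at most $e^{-\ell}$. Applying it to $\sum_t(Y_t+w_t\Delta(z_t))$ shows that, with probability at least $1-e^{-\ell}$,

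$$\sum_tw_t\Delta(z_t)\le C\varepsilon.$$

Draw $\lceil2\ell\rceil$ independent recommendations. On the event above, Markov's inequality shows that each has gap at most $C\varepsilon$ with probability at least $\frac23$. Even a success probability of $\frac12$ would ensure that all of them fail with probability at most $e^{-\ell}$.

Finally, pull each arm $s$ another $\lceil n\lambda_s\rceil$ times. Return the candidate that is best under the new sample means $\hat\mu$. For each candidate $\pi$, Hoeffding's inequality gives

$$\Pr\big[|\langle\pi,\hat\mu-\mu\rangle|>3\varepsilon\big]\le2e^{-9\ell/2}.$$

There are at most $3\ell$ candidates, and $6\ell e^{-9\ell/2}\le e^{-\ell}$. Outside this event, the selection adds at most $6\varepsilon$ to the gap. The total failure probability is at most $3e^{-\ell}=\delta$. ∎

## E Proof of Proposition 5

Put $a=(1+D/\kappa)^{-1/3}$. By (8), the minimizer lies in $[a,1]^{2d}$. On this box, $\Psi_\kappa(S,\cdot)$ is $6\kappa$-strongly convex. Fix any $\pi^0\in\mathcal A$. One oracle call gives an unbiased gradient estimate with coordinates

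$$\big(\mathrm{Oracle}(\theta)_s-\pi^0_s\big)\psi_{s,\pm}+2\kappa(1-\alpha_{s,\pm}^{-3}),$$

each at most $3D$ in absolute value.

We use Lemma 1 of Rakhlin, Shamir, and Sridharan (2012b). For an $m$-strongly convex objective with stochastic gradients of norm at most $G$, projected stochastic gradient descent has expected squared error at most $4G^2/(m^2J)$ after $J$ steps. Here this bound is $2dD^2/(\kappa^2J)$.

Take coordinatewise medians of independent runs. For any $\xi\in(0,\frac14]$ and $\zeta\in(0,1)$, this gives $\hat\alpha\in[a,1]^{2d}$ such that

$$\Pr\big[\|\hat\alpha-\alpha\|_\infty>\xi a\big]\le\zeta,$$

at cost $\mathrm{poly}(d,D/\kappa,1/\xi,\log(1/\zeta))$.

When the solver succeeds, the weights computed from $\hat\alpha$ satisfy (6). The laws of $Z(\hat\alpha)$ and $Z(\alpha)$ are then within total variation distance $O(d\xi)$. Indeed, each coordinate has a two-piece density of height $O(1/a)$, its breakpoints move by $O(\xi a)$, and its heights change by a factor $1+O(\xi)$.

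Couple the implementation with an ideal run that substitutes $\alpha$ whenever the solver fails and uses $\alpha$ for all recommendations. Appendices C and D apply to the ideal run.

For Theorem 3, both runs make at most $\mathrm{poly}(d,K,D/\kappa_K)$ pulls, and every gap is at most $dD$. Since $r_\mu(\kappa_i)\ge\kappa_id$, inverse-polynomial values of $\xi$ and $\zeta$ change only the constant in the expectation bound. We enforce the deterministic bound, up to rounding, by ending a stage after $\lceil128r_0(\kappa_i)/\kappa_i\rceil$ pulls if that number is supplied; otherwise it holds whenever the solver succeeds.

For Theorem 4, choose $\xi=c/d$, so that the total variation error is at most $\frac16$. Each candidate then succeeds with probability at least $\frac12$. Choose $\zeta=\delta/(400n)$, stop the stage after at most $400n$ pulls, and rescale $\delta$ and $n$ by constants. By (2), $D/\kappa=Dn/\varepsilon\le2n^{3/2}$, so the cost is polynomial in $n$. ∎

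## F Proof of Corollary 6

Let $\lambda$ be the average of nearly optimal allocations for $\beta_*$ and $\rho_*$, and put $M=\max_{y\in\mathcal Y}\langle y,\sigma/\sqrt\lambda\rangle$. By (1), we may assume that $\mathbb EM\le2\sqrt{\beta_*}$ and that $M$ is $2\sqrt{\rho_*}$-Lipschitz in $\sigma$.

A convex $L$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/(8L^2)}$ (Boucheron, Lugosi, and Massart 2013, Theorem 6.10). Fix a small constant $c_0>0$, and let $n=C(\beta_*+\rho_*\log\Gamma+d)$ with $C$ sufficiently large. Integrating the tail bound gives

$$\mathbb E\,h(\mu+\sigma/\sqrt{n\lambda})-h(\mu)\le\Delta_{\max}\,\mathbb E\max(M/\sqrt n-1,0)\le\Delta_{\max}e^{-n/(128\rho_*)}\le c_0\Delta_{\min}.$$

Thus $r_\mu(\kappa)\le c_0\Delta_{\min}+2\kappa n$.

Let $K$ be the first stage with $\kappa_Kn\le c_0\Delta_{\min}$. If $c_0$ is small enough, Theorem 3 and Markov's inequality give error probability at most $0.1$ at every stage $i\ge K$.

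It remains to count the pulls. If $K=0$, there are $O(d)$ of them by (3). Otherwise, every stage $i\le K$ costs $O(n)$ in expectation, and only $O(\log\Gamma)$ of these stages have $\kappa_i\le\Delta_{\max}/n$.

Each earlier stage costs $O((\beta/\kappa_i^2)^{1/3})$, by (3) and the upper bound on $\kappa_0$. These bounds form a geometric series. Since $\mathcal A-\pi^*\subseteq\Delta_{\max}\operatorname{conv}\mathcal Y$, we have $\beta\le\Delta_{\max}^2\beta_*\le\Delta_{\max}^2n$, so the series sums to $O(n)$. The total is $O(n\log\Gamma)$. ∎
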